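# Set-Based Value Functions with Norm-Like Costs Can Be Global Control Lyapunov Functions for Two Saturated Integrators, but Not for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Serry, Sivaranjani and Liu characterized domains of stabilization by a value function that sums, over all horizons, the least running cost on the reachable set. The cost may be any continuous function comparable to a suitable power of the distance to the target. We show that, for a discrete-time chain of $n$ integrators with input in $[-1,1]$, some such cost makes this value function a global control Lyapunov function (CLF) if and only if $n\le2$. For $n\ge3$ and every such cost, there are states from which all inputs raise the value by a fixed percentage over an arbitrarily long time window. This also excludes finite-step decrease, approximations with small relative error, and the recently proposed correction by the Bellman defect. We further give a planar cubic system, polynomially but not exponentially stabilizable, for which greedy minimization of the value function fails to stabilize from states arbitrarily near the origin. This failure holds for every cost in the same class and every constant-factor approximation.

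## I. Introduction

Knowing that a state can be stabilized is most useful when one also knows which input to apply. The classical infinite-horizon value function provides both. It is finite exactly on the domain of stabilization (DOS), and Bellman's equation makes it a control Lyapunov function (CLF).

Serry, Sivaranjani and Liu [1], building on [2], exchange the minimum and the sum in this function. Their set-based value function $v$ still characterizes the DOS, and its functional equation is convenient for neural training. They prove that $v$ is a CLF under a restrictive structural condition, and they list the relaxation of that condition as future work.

Hamilton, Serry, Sivaranjani and Liu [3] subsequently obtained a weaker condition for stabilization, under which $v$ plus a multiple of its Bellman defect decreases along the greedy closed loop. They also report a region where a learned approximation of $v$, for one quadratic cost, increases under every input. Such an observation leaves open whether a better cost would remove the problem. The freedom is considerable, since the *admissible* costs of [1], [3] need only be continuous and comparable to a power of the distance to the target.

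We show that this freedom does not suffice, even for a controllable linear system whose DOS is the whole space.

1. For a chain of three or more integrators with input in $[-1,1]$, no admissible cost makes $v$ a global CLF or a global finite-step CLF. No admissible cost satisfies the condition of [3] either.
2. For two integrators, an explicit quadratic cost makes $v$ a global CLF, although the condition of [1] fails for every cost.
3. For a polynomially stabilizable planar system and every admissible cost, the greedy controller itself fails arbitrarily near the origin.

The first result arises from a conflict between two horizons, one favoring negative inputs and the other positive inputs. The main difficulty is that the cost may be nonconvex and may oscillate on every scale, so its minimizers cannot be located. We overcome this with a comparison principle for minima over reachable sets, followed by a counting argument.

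Related limitations are known for other designs. Quadratic stage costs can fail in predictive control for every horizon [4], [5]. In continuous time, three integrators are also the threshold at which saturated linear feedback ceases to be globally stabilizing [6], [7]. We do not use these results. Our obstruction is specific to the set-based construction, since discrete-time integrator chains of every order admit bounded globally stabilizing feedback [8].

Sections II and III fix the notation and the problem. Section IV proves the lower bound, and Section V treats the double integrator. Section VI gives the planar example, and Section VII concludes.

## II. Notation and preliminaries

We write $[a;b]:=[a,b]\cap\mathbb Z$ and $s_+:=\max\{s,0\}$. The norm $\|\cdot\|$ is the maximum norm, $x_l$ is the $l$th coordinate of a state $x$, and $x^+$ is its successor.

We use one standard fact of convexity. If compact convex sets converge to $Z$ in the Hausdorff distance, they eventually contain any given compact subset of $\operatorname{int}Z$. In both applications, convergence holds because the support functions are Riemann sums for the support function of $Z$.

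## III. Problem formulation

Consider
$$x^+=f(x,u),\qquad x\in\mathbb R^n,\quad u\in U=[-1,1],\tag{1}$$
where $f$ is continuous and $f(0,0)=0$. Let $\mathcal R(x,k)$ be the compact set of states reachable from $x$ in exactly $k$ steps. The DOS $\mathcal D$ consists of the states from which some trajectory converges to $0$.

Following [1], the origin is *locally $\ell_p$-stabilizable* if there are $r>0$, $M\ge1$ and $\lambda:[0,r]\times\mathbb Z_+\to\mathbb R_+$ such that every $x$ with $\|x\|\le r$ has a trajectory bounded in norm by $M\lambda(\|x\|,k)$ at each time $k$. Here $\lambda$ is continuous and nondecreasing in its first argument and nonincreasing in its second, with $\lambda(s,0)\le s$ and $\sum_k\lambda(r,k)^p<\infty$.

A continuous cost $\alpha$ is *admissible* if
$$\underline\alpha\|x\|^p\le\alpha(x)\le\overline\alpha\|x\|^p,\qquad x\in\mathbb R^n,\tag{2}$$
for some $\underline\alpha,\overline\alpha>0$ and some $p>0$ for which the origin is locally $\ell_p$-stabilizable. This is the class used in [1], [3] for the target $\{0\}$. Put $\kappa:=\overline\alpha/\underline\alpha$. The value functions of [1], evaluated at singletons, are given by
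$$m(x,k):=\min_{y\in\mathcal R(x,k)}\alpha(y),\qquad v(x):=\sum_{k=0}^\infty m(x,k),\qquad W:=1-e^{-v}.\tag{3}$$
The function $v$ is finite exactly on $\mathcal D$ and is continuous there [1, Theorems 2 and 7].

We call $L$ an *$N$-step CLF* if, for every $x\in\mathcal D\setminus\{0\}$, there are $i\in[1;N]$ and $y\in\mathcal R(x,i)$ with $L(y)<L(x)$. This asks less than the finite-step notion of [9]. A *CLF* is a $1$-step CLF.

By [1, Theorem 15], $v$ is a CLF if
$$\alpha=\phi\circ\rho,\qquad \min_{u\in U}\rho(f(x,u))=\Gamma(\rho(x))\quad\text{for all }x,\tag{4}$$
where $\rho,\phi,\Gamma$ are continuous and nonnegative and $\phi,\Gamma$ are nondecreasing. The Bellman defect and the corrected functions of [3] are
$$\delta(x):=\alpha(x)+\min_{u\in U}v(f(x,u))-v(x)\ge0,\qquad L_\theta:=v+\theta\delta.\tag{5}$$
An input is *greedy* for $L$ if it minimizes $L(f(x,\cdot))$. Let $g$ be a greedy closed-loop map for $v$. The condition of [3, Theorem 3] is that, for some $\theta\ge0$ and $q\in[0,1)$,
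$$(1-\theta)\delta(x)+\theta\delta(g(x))\le q\alpha(x),\qquad x\in\mathcal D\setminus\{0\}.\tag{6}$$
Equivalently, $L_\theta(g(x))\le L_\theta(x)-(1-q)\alpha(x)$.

Our main object is the chain
$$x_l^+=x_l+x_{l+1}\quad(l<n),\qquad x_n^+=x_n+u,\qquad |u|\le1.\tag{7}$$
Every controllable single-input linear system with all eigenvalues equal to $1$ is similar to (7), and similarity preserves admissibility. Euler and zero-order-hold discretizations are therefore covered for every step size. Local deadbeat feedback gives $\ell_p$-stabilizability for all $p>0$, and Lemma 5 below shows that $\mathcal D=\mathbb R^n$.

**Theorem 1 (Threshold).** *For (7), an admissible cost for which $v$ is a CLF exists if and only if $n\le2$.*

This follows from Corollary 3 and Theorem 8.

## IV. Three or more integrators

In this section we prove the following quantitative obstruction.

**Theorem 2 (Unavoidable increase).** *Consider (7) with $n\ge3$ and an admissible cost. There are $c,C,j_0>0$, depending only on $n,p,\kappa$, such that for every integer $j\ge j_0$ some state $x\ne0$ satisfies*
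$$v(y)\ge(1+c)\,v(x)+c\,j\,\delta(x)\qquad\text{for all }y\in\mathcal R(x,i),\ i\in[j;2j].\tag{8}$$
*Every state reachable from $x$ in at most $2j$ steps can be steered to $0$ in at most $Cj$ steps.*

**Corollary 3.** *In the setting of Theorem 2, the following hold.*

1. *If $\theta\ge0$ and $L_\theta\le L\le(1+c)L_\theta$, then $L$ is not an $N$-step CLF for any $N$. In particular, neither $v$ nor $W$ is one.*
2. *Condition (6) fails for all $\theta\ge0$, all $q\in[0,1)$ and all greedy maps $g$.*
3. *For every integer $j\ge j_0$, some state $x'$ can be steered to $0$ in at most $Cj$ steps, yet $v(y)>v(x')$ for all $y\in\mathcal R(x',i)$, $i\in[1;j]$.*

*Proof.* For 1), take $j\ge\max\{j_0,N,(1+c)\theta/c\}$. Every $y$ in (8) satisfies $L(y)\ge v(y)\ge(1+c)L_\theta(x)\ge L(x)$. If $L$ were an $N$-step CLF, we could concatenate decreasing segments, resting at $0$ if it is reached, and obtain such a $y$ with $L(y)<L(x)$. The claim for $W$ follows because it is a strictly increasing function of $v$.

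Part 2) follows because (6) makes $L_\theta$ a CLF.

For 3), let $i_0\in[0;j-1]$ be the largest index for which some $x'\in\mathcal R(x,i_0)$ has $v(x')\le v(x)$. By maximality and (8), every state reachable from $x'$ in $1$ to $j$ steps has value greater than $v(x)$. ∎

Part 3) is sharp up to the constant. The time needed to decrease $v$ never exceeds the minimum time to the origin, and it can be a fixed fraction of that time.

### A. Rescaling and reachable sets

We begin with an identity for the loss incurred by committing to the first $i$ inputs.

**Lemma 4.** *If $y\in\mathcal R(x,i)$ and $v(y)<\infty$, then*
$$v(y)-v(x)=\sum_{k\ge i}\big[m(y,k-i)-m(x,k)\big]-\sum_{k<i}m(x,k),$$
*and every bracket is nonnegative.*

*Proof.* Use (3) and the inclusion $\mathcal R(y,k-i)\subseteq\mathcal R(x,k)$. ∎

For $h\in(0,1]$, change coordinates to $\xi_l:=h^{n+1-l}x_l$ and multiply the cost by $h^{np}/\underline\alpha$. This multiplies $v$ and $\delta$ by the same factor, so (8) is unaffected. For the rest of Section IV, the symbols $\alpha,\mathcal R,m,v,\delta$ refer to the rescaled problem. It satisfies
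$$\xi^+=A_h\xi+hBu,\qquad |\xi_1|^p\le\alpha(\xi)\le\kappa\max\{|\xi_1|,h\|\xi\|\}^p,\tag{9}$$
where $A_h:=I+hS$, $S\xi:=(\xi_2,\dots,\xi_n,0)^\top$ and $B:=(0,\dots,0,1)^\top$. Define
$$b_i:=A_h^iB,\qquad \gamma(s):=e^{sS}B=\Big(\tfrac{s^{n-1}}{(n-1)!},\dots,s,1\Big)^\top .$$
For bounded $|ih|$, we have $A_h^i=e^{ihS}+O(h)$. For $i\ge0$, the first coordinate of $b_i$ is $h^{n-1}\binom{i}{n-1}\ge0$.

For a sign $\sigma\in\{+,-\}$, put $z_\sigma(\xi,k):=\sigma A_h^k\xi-h\sum_{i=0}^{k-1}b_i$. Then
$$\sigma\mathcal R(\xi,k)=z_\sigma(\xi,k)+\Big\{h\sum_{i=0}^{k-1}\mu_ib_i\ \Big|\ \mu_i\in[0,2]\Big\}.\tag{10}$$
With $z=z_\sigma(\xi,k)$, it follows that
$$(z_1)_+^p\le m(\xi,k)\le\kappa\max\{|z_1|,h\|z\|\}^p.\tag{11}$$

**Lemma 5.** *For every $R>0$ there are $T,C_0,h_0>0$, depending only on $R,n,p,\kappa$, with the following property. If $h\le h_0$ and $\|\xi\|\le R$, then $\xi$ can be steered to $0$ in at most $T/h$ steps, and $v(\xi)\le C_0/h$.*

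*Proof.* Let $Z^T:=\{\int_0^Te^{-sS}Bu(s)\,ds\mid |u|\le1\}$. Then $Z^T=\operatorname{diag}(T^n,\dots,T)Z^1$, and $Z^1$ is a neighborhood of $0$ by controllability. Fix $T$ so that $\operatorname{int}Z^T$ contains the closed ball of radius $R$.

The states that can be steered to $0$ in $k=\lfloor T/h\rfloor$ steps form the convex set $\{h\sum_{i=1}^kA_h^{-i}Bu_i\mid |u_i|\le1\}$. This set tends to $Z^T$, so it contains the ball for small $h$. Trajectories of length $k$ starting in the ball are bounded uniformly in $h$, and (9) gives the bound on $v$. ∎

For a fixed state $x$ of (7), $\xi\to0$ as $h\to0$. Hence $\mathcal D=\mathbb R^n$. This argument is valid for every $n\ge1$.

### B. A comparison principle for arbitrary admissible costs

For $0<a<b$, let $\mathcal C[a,b]$ be the convex cone generated by $\gamma([a,b])$. It is closed and has nonempty interior, and its nonzero elements have positive first coordinate.

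The bounds (11) leave a factor $\kappa$ undetermined. The next lemma compares two minima without losing any factor.

**Lemma 6 (Comparison).** *Let $0<\eta<t$ and $D\ge1$, and let $Q\subset\operatorname{int}\mathcal C[\eta,t]$ be compact. There is $\varepsilon_0>0$, depending only on these data and on $n,p,\kappa$, such that the following holds for $h\le\varepsilon\le\varepsilon_0$. If $z=z_\sigma(\xi,k)$ and $z'=z_\sigma(\xi',k')$ satisfy*
$$|kh-t|\le D\varepsilon,\quad |k'h-t|\le D\varepsilon,\quad |z_1'|\le D\varepsilon,\quad \|z'\|\le D,\quad z'-z\in\varepsilon Q,$$
*then $m(\xi,k)\le m(\xi',k')$.*

*Proof.* Let $y$ minimize $\alpha$ on $\mathcal R(\xi',k')$. We show that $y\in\mathcal R(\xi,k)$.

By (9) and (11), $|y_1|\le\kappa^{1/p}D\varepsilon$. Write $\sigma y=z'+h\sum_{i<k'}\mu_ib_i$ as in (10). The first coordinate of every $b_i$ is nonnegative, and it is at least $\gamma_1(\eta)/2$ when $ih\ge\eta$ and $h$ is small. Hence
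$$h\sum_{\eta/h\le i<k'}\mu_i\le C_1\varepsilon,\qquad C_1:=\frac{2(1+\kappa^{1/p})D}{\gamma_1(\eta)}.$$
For these indices, $b_i=\gamma(\min\{ih,t\})+O(\varepsilon)$. Their total contribution to $\sigma y$ is therefore $\varepsilon w+O(\varepsilon^2)$, where $w$ lies in the fixed compact set
$$Q_1:=\{w\in\mathcal C[\eta,t]\mid\|w\|\le C_1\|\gamma(t)\|\}.$$
The set $Q+Q_1$ is a compact subset of $\operatorname{int}\mathcal C[\eta,t]$. Fix a compact neighborhood $Q'$ of it inside that interior. For small $\varepsilon$,
$$\sigma y\in z+h\sum_{i<\eta/h}\mu_ib_i+\varepsilon Q'.\tag{12}$$

By (10) and (12), it suffices to prove that $\varepsilon Q'$ is contained in
$$Z:=\Big\{h\sum_{\eta/h\le i<k}\tilde\mu_ib_i\ \Big|\ \tilde\mu_i\in[0,2]\Big\}.$$
This convex set contains $0$ and is within Hausdorff distance $O(\varepsilon)$ of $Z_0:=\{\int_\eta^t\mu(s)\gamma(s)\,ds\mid 0\le\mu\le2\}$.

The convex cone generated by $Z_0$ is dense in $\mathcal C[\eta,t]$, so it contains $\operatorname{int}\mathcal C[\eta,t]$. Enclose $Q'$ in the interior of a polytope with vertices in $\operatorname{int}\mathcal C[\eta,t]$. A small multiple of this polytope lies in $Z_0$, so $\lambda Q'\subset\operatorname{int}Z_0$ for a fixed $\lambda>0$. For small $\varepsilon$, we then have $\lambda Q'\subset Z$ and $\varepsilon\le\lambda$. Thus $\varepsilon Q'\subset Z$. ∎

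The displacements we need to compare do not all lie in the interior of the cone. They can be moved there at an arbitrarily small price in the first coordinate.

**Lemma 7.** *Let $P\subset\{w\mid w_1\ge0\}$ be compact and let $\rho>0$. There are $\eta\in(0,1)$ and $\zeta\in\mathbb R^n$ with $\zeta_1=\rho$ and $\zeta+P\subset\operatorname{int}\mathcal C[\eta,1]$.*

*Proof.* Choose $w^*\in\operatorname{int}\mathcal C[\frac12,1]$ with $w_1^*=1$, and let $D_\lambda:=\operatorname{diag}(1,\lambda,\dots,\lambda^{n-1})$. Since $D_\lambda\gamma(s)=\lambda^{n-1}\gamma(s/\lambda)$, we have $D_\lambda\mathcal C[\frac12,1]=\mathcal C[\frac1{2\lambda},\frac1\lambda]$.

For $w\in P$, the vector $w-w_1w^*$ has first coordinate zero. Hence, for one sufficiently large $\lambda\ge1$ and all $w\in P$,
$$\rho w^*+D_\lambda^{-1}(w-w_1w^*)\in\operatorname{int}\mathcal C[\tfrac12,1].$$
Apply $D_\lambda$ and then add $w_1w^*$. This gives the claim with $\zeta:=\rho D_\lambda w^*$ and $\eta:=1/(2\lambda)$. ∎

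### C. Proof of Theorem 2

**Step 1: Two competing horizons.** Since $n\ge3$, we may set
$$a:=\frac{3^{n-1}+1}{2},\qquad \xi^*:=\frac1{n!}(0,\,a+1,\,-2a,\,0,\dots,0)^\top,\qquad t_+:=1,\quad t_-:=3.$$
The curve $\bar z_\sigma(t):=\sigma e^{tS}\xi^*-\int_0^t\gamma(s)\,ds$ has first coordinate
$$g_\sigma(t)=\frac{\sigma\big((a+1)t-at^2\big)-t^n}{n!}.$$
Substitution gives $g_\sigma(t_\sigma)=0$ and
$$n!\,g_+'(1)=1-a-n<0,\qquad n!\,g_-'(3)=(\tfrac52-n)3^{n-1}+\tfrac32<0.$$
Put
$$\beta_\sigma:=-g_\sigma'(t_\sigma)>0,\qquad r_\sigma:=\bar z_\sigma'(t_\sigma)=e^{t_\sigma S}(\sigma S\xi^*-B),\qquad \nu_\sigma:=-r_\sigma/\beta_\sigma.$$
The first coordinate of $\nu_\sigma$ is $1$.

Let $E:=\{d\mid d_1=0\}$. Since $\xi_2^*\ne0$, we have $\sigma S\xi^*-B\notin E$. Every $w\in\mathbb R^n$ therefore has a unique decomposition
$$w=\sigma e^{t_\sigma S}d_\sigma(w)+\tau_\sigma(w)\,r_\sigma,\qquad d_\sigma(w)\in E,\quad\tau_\sigma(w)\in\mathbb R.$$
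The linear map $d_\sigma$ is onto $E$, and its kernel is spanned by $\nu_\sigma$.

**Step 2: Constants and local coordinates.** Let
$$\omega:=\frac1{(n-1)!},\qquad\beta:=\max\{\beta_+,\beta_-\},\qquad\Lambda:=2\kappa(2\xi_2^*+1)^p.$$
Choose $H\ge2$ so large that
$$\omega\big((H-1)^p-3^p\kappa\big)-1\ge\beta(\Lambda+1).\tag{13}$$
Set $\bar G:=\kappa H(H+2)^p$ and fix an integer $J>2\bar G$. Because $\gamma_1(t_\sigma)\ge\omega$, Lemma 7 applies with $\rho=1/(2J)$ and
$$P:=\{0\}\cup\{\mu\gamma(t_\sigma)-\omega\nu_\sigma\mid\mu\in[1,4],\ \sigma=\pm\}.$$
It gives $\zeta$ and $\eta$. Fix a compact neighborhood $Q$ of $\zeta+P$ in $\operatorname{int}\mathcal C[\eta,1]$. Then $Q\subset\operatorname{int}\mathcal C[\eta,t_\sigma]$ for both signs.

Finally, let $R:=\|\xi^*\|+1$, let $\varepsilon>0$ be small, and take
$$j\ge j_0:=2R/\varepsilon,\qquad h:=\varepsilon/j\le\varepsilon^2.$$
All vectors $w$ used below lie in a bounded set determined by $n,p,\kappa$. The $O(\cdot)$ constants, the constant $D$ in Lemma 6, and the required smallness of $\varepsilon$ therefore depend only on $n,p,\kappa$.

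Define
$$k_\sigma(w):=\Big\lfloor\frac{t_\sigma+\varepsilon\tau_\sigma(w)}{h}\Big\rfloor,\qquad M_\sigma(w):=\varepsilon^{-p}\,m\big(\xi^*+\varepsilon d_\sigma(w),\,k_\sigma(w)\big).$$
Whenever $\|\xi-\xi^*-\varepsilon d_\sigma(w)\|\le\varepsilon^2$, Taylor expansion gives
$$z_\sigma(\xi,k_\sigma(w))=\bar z_\sigma(t_\sigma)+\varepsilon w+O(\varepsilon^2).\tag{14}$$
The first coordinate of $\bar z_\sigma(t_\sigma)$ is zero. Thus (11) and Lemma 6 yield, respectively,
$$(w_1-1)_+^p\le M_\sigma(w)\le\kappa(|w_1|+1)^p,\qquad M_\sigma(w)\le M_\sigma(w+\zeta).\tag{15}$$
Put $G_\sigma(w):=\int_0^HM_\sigma(w+s\nu_\sigma)\,ds$, whose integrand is a step function of $s$. By (15), $0\le G_\sigma(w)\le\bar G$ whenever $w_1\in[0,1]$.

**Step 3: A state where shifting by $\zeta$ costs little at both horizons.** Choose $\zeta_\sigma'\in E$ with $d_\sigma(\zeta_\sigma')=d_{-\sigma}(\zeta)$. This is possible because adding multiples of $\nu_\sigma$ changes the first coordinate without changing $d_\sigma$. For $l=(l_+,l_-)\in[1;J]^2$, set
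$$w_\sigma(l):=(2l_\sigma-1)\zeta+(2l_{-\sigma}-1)\zeta_\sigma'.$$
The two vectors $w_\pm(l)$ correspond to the same initial state, since
$$d_\sigma(w_\sigma(l))=(2l_+-1)d_+(\zeta)+(2l_--1)d_-(\zeta)=:d(l).$$
The first coordinates of $w_\sigma(l)\pm\zeta$ lie in $[0,1]$. By (15), the increments
$$I_\sigma(l):=G_\sigma(w_\sigma(l)+\zeta)-G_\sigma(w_\sigma(l)-\zeta)$$
are nonnegative. For fixed $l_{-\sigma}$, their sum over $l_\sigma$ telescopes and is at most $\bar G$. For each sign, at most $\bar GJ<J^2/2$ pairs $l$ therefore have $I_\sigma(l)>1$. Fix $l$ with
$$I_+(l)\le1,\qquad I_-(l)\le1,\tag{16}$$
and let $\xi^0:=\xi^*+\varepsilon d(l)$.

**Step 4: Every input loses at one horizon.** Let $\|\xi-\xi^0\|\le\varepsilon^2$, and let $y$ be reached from $\xi$ by inputs $u_0,\dots,u_{i-1}$, where $i\in[j;2j]$. Choose $\sigma$ with $\sigma\sum_ru_r\ge0$. Then
$$\mu:=\frac1j\sum_{r<i}(1+\sigma u_r)\in[1,4].$$
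Write $w:=w_\sigma(l)$ and $k(s):=k_\sigma(w+s\nu_\sigma)$ for $s\in[0,H]$. We have $k(s)\ge i$, because $k(s)h=t_\sigma+O(\varepsilon)$ and $ih\le2\varepsilon$. The definition of $z_\sigma$ and (14) give
$$\begin{aligned}z_\sigma(y,k(s)-i)&=z_\sigma(\xi,k(s))+h\sum_{r<i}(1+\sigma u_r)\,b_{k(s)-1-r}\\&=\bar z_\sigma(t_\sigma)+\varepsilon\big(w+s\nu_\sigma+\mu\gamma(t_\sigma)\big)+O(\varepsilon^2).\end{aligned}$$
Two applications of Lemma 6 now yield
$$\begin{aligned}\varepsilon^{-p}m(\xi,k(s))&\le M_\sigma(w+\zeta+s\nu_\sigma),\\ \varepsilon^{-p}m(y,k(s)-i)&\ge M_\sigma\big(w-\zeta+(s+\omega)\nu_\sigma\big).\end{aligned}$$
Indeed, up to $O(\varepsilon)$, the vector $(z'-z)/\varepsilon$ equals $\zeta$ in the first application and $\zeta+\mu\gamma(t_\sigma)-\omega\nu_\sigma$ in the second. Both belong to $\zeta+P$.

Subtracting and integrating, and then using (16), (15) and (13), we obtain
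$$\begin{aligned}\varepsilon^{-p}\int_0^H&\big[m(y,k(s)-i)-m(\xi,k(s))\big]\,ds\\&\ge-I_\sigma(l)+\Big(\int_H^{H+\omega}-\int_0^\omega\Big)M_\sigma(w-\zeta+s\nu_\sigma)\,ds\\&\ge-1+\omega\big((H-1)^p-3^p\kappa\big)\ \ge\ \beta(\Lambda+1).\end{aligned}$$
The function $k(s)$ takes each integer value on a set of length at most $\beta/j$. Since all brackets in Lemma 4 are nonnegative, their sum is at least $(\Lambda+1)j\varepsilon^p$.

For $k<i$, the zero input leads from $\xi$ to a bounded state with first coordinate $kh\xi_2^*+O(\varepsilon^2)$. Here we use $\xi_1^*=0$ and $d(l)\in E$. By (9), $\sum_{k<i}m(\xi,k)\le\Lambda j\varepsilon^p$. Lemma 4 therefore gives
$$v(y)\ge v(\xi)+j\varepsilon^p.\tag{17}$$

**Step 5: Bounding the value and the defect.** For small $\varepsilon$, every $\xi$ of Step 4 is nonzero, and all states reachable from it in at most $2j$ steps have norm at most $R$. Lemma 5 gives the steering claim with $C:=T/\varepsilon$, as well as $v(\xi)\le C_0j/\varepsilon$.

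The states $\xi^r:=A_h^r\xi^0$ remain within $\varepsilon^2$ of $\xi^0$ for $r\le N:=\lfloor\varepsilon j/R\rfloor$, because each step has length at most $hR$. Also $N\ge\varepsilon j/(2R)$. By (5),
$$\sum_{r<N}\delta(\xi^r)\le\sum_{r<N}\big[\alpha(\xi^r)+v(\xi^{r+1})-v(\xi^r)\big]\le N\kappa R^p+C_0j/\varepsilon.$$
Hence one of these states, denoted $\xi$, has $\delta(\xi)\le C_2:=\kappa R^p+2RC_0/\varepsilon^2$. With $c:=\varepsilon^p/(C_0/\varepsilon+C_2)$, we get $c\,v(\xi)+cj\,\delta(\xi)\le j\varepsilon^p$. Together with (17), this proves (8). ∎

## V. One or two integrators

Condition (4) cannot hold for the double integrator with any admissible cost. It would make $m(x,1)$ a nondecreasing function of $\rho(x)$. The state $x'=(1,-1)$ has $m(x',1)=0$, and $\rho(x')>\rho(0)$ because $\alpha(x')>0$. Then $m(\cdot,1)$ would vanish near $0$, although $m((s,0),1)>0$ for $s\ne0$. A different argument is therefore needed.

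**Theorem 8.** *Consider (7) and any $p>0$. The function $v$ is a CLF if $n=1$ and $\alpha(x)=|x|^p$, or if $n=2$ and $\alpha(x)=\big(x_1^2+(x_1+x_2)^2\big)^{p/2}$.*

*Proof.* For $n=1$, the function $v(x)=\sum_k(|x|-k)_+^p$ is strictly increasing in $|x|$, and the claim follows.

For $n=2$, let $y_k$ be the first state coordinate at time $k$, and use $(y_k,y_{k+1})$ as the state. Then $y_{k+2}-2y_{k+1}+y_k=u_k$, and $\alpha$ is the $p$th power of the Euclidean norm. Let $x=(y_0,y_1)\ne0$. By symmetry, assume $y_1\ge0$.

**Choice of input.** Let $z^u$ be the sequence $(y_k)$ produced by the inputs $(u,1,1,\dots)$. The function $P(u):=\min_{k\ge2}z_k^u$ is continuous and nondecreasing. Take $u=-1$ if $P(-1)>0$, take $u=1$ if $P(1)<0$, and otherwise take a zero of $P$.

Write $z:=z^u$ and $x^+:=(z_1,z_2)$. Let $K$ be the first index $k\ge2$ with $z_k\le0$, or $\infty$ if there is none. By construction, $K=\infty$ implies $u=-1$, and $u<1$ implies $z_k\ge0$ for all $k\ge1$.

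**Optimality conditions.** Fix $k\ge1$. With $u_0=u$, choose $u_1,\dots,u_{k-1}$ to minimize $y_k^2+y_{k+1}^2$. Put $(a,b):=(y_k,y_{k+1})$ and
$$\psi(i):=a(k-1-i)+b(k-i),\qquad i\in[0;k-1].$$
This affine function is half the derivative of the objective with respect to $u_i$. Hence $u_i=-\operatorname{sign}\psi(i)$ whenever $i\ge1$ and $\psi(i)\ne0$. If $u$ also minimizes $u'\mapsto\psi(0)u'$ on $U$, then convexity gives
$$m(x^+,k-1)=m(x,k).\tag{18}$$
We establish three facts.

*(a) If $z_1,\dots,z_k\ge0$, then $a\ge0$.* Suppose $a<0$. If $b\le0$, then $\psi(i)<0$ for $i\le k-2$, so $a=z_k\ge0$, a contradiction. If $b>0$, let $l$ be the last index in $[1;k-1]$ with $\psi(l)\le0$, or $l=0$ if there is none. Then $u_i=1$ for $1\le i<l$ and $u_i=-1$ for $i>l$. Thus $y_{l+1}=z_{l+1}\ge0$, and $y$ is concave on $[l+1;k+1]$. It follows that $a\ge\min\{y_{l+1},b\}\ge0$, again a contradiction.

*(b) If $z_1,\dots,z_k\ge0$ and $\psi(0)<0$, then $z_{k+1}<0$.* By (a), $a\ge0$, so $\psi(k-1)=b<0$. Hence $\psi<0$ throughout, all free inputs equal $1$, and $z_{k+1}=b$.

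*(c) If $k\ge K$, then $\psi(0)\le0$.* Suppose $\psi(0)>0$. Then $u_1,\dots,u_{k-1}$ is nondecreasing, so $\Delta_i:=y_{i+1}-y_i$ is convex on $[1;k]$. Since $y_K\le z_K\le0\le y_1$, some $l\in[1;K-1]$ has $\Delta_l\le0$. If $b>0$, all free inputs equal $-1$, so $\Delta$ decreases and $b\le y_K\le0$, a contradiction. If $b\le0$, then $a>0$ and $\Delta_k<0$. Convexity gives $\Delta\le0$ on $[l;k]$, so $a\le y_K\le0$, another contradiction.

By (b) and (c), equality (18) holds for all $k\ge K$.

**Case 1: $K=\infty$ or $K=2$.** If $K=\infty$, then $u=-1$, and (b) gives (18) for all $k\ge1$. If $K=2$, then at $k=1$ we have $\psi(0)=z_2\le0$, with equality unless $u=1$. Again (18) holds for all $k\ge1$. In both situations, $v(x^+)=v(x)-\alpha(x)<v(x)$.

**Case 2: $3\le K<\infty$.** Put $d:=z_1-z_2=z_{K-1}-z_K+K-2>K-2$. Then $y_0-y_1=d+u>0$. Hence $y_0>y_1>z_2>0$, and $\alpha(x^+)<\alpha(x)$.

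Let $k\in[2;K-1]$, so that $a\ge0$. If $\psi(0)<0$, then (b) forces $k=K-1$ and $u=1$, and (18) holds. If $\psi(0)\ge0$, we claim that
$$m(x^+,k-1)\le m(x,k-1).\tag{19}$$
With $e_i:=d-(i-1)u$, linearity gives
$$\mathcal R(x,k-1)=\mathcal R(x^+,k-1)+(e_{k-1},e_k).$$
Moreover, $e_i>0$ for $i\in[0;K-1]$. Since $(a,b)$ is the point of least Euclidean norm in the convex set $\mathcal R(x^+,k-1)$, that set lies in the half-plane $\{\chi\mid\langle\chi,(a,b)\rangle\ge a^2+b^2\}$. Thus (19) follows if $ae_{k-1}+be_k\ge0$.

This is clear when $b\ge0$. When $b<0$, the inequality $\psi(0)=(k-1)(a+b)+b\ge0$ gives $a+b>0$. Now
$$ae_{k-1}+be_k=(a+b)e_k+au=(a+b)e_0-u\psi(0).$$
The middle expression is nonnegative for $u\ge0$, and the last is nonnegative for $u\le0$. This proves (19).

Consequently, for some $K'\in\{K-1,K\}$, inequality (19) holds for $1\le k<K'$, strictly at $k=1$, and (18) holds for $k\ge K'$. Summation gives $v(x^+)<v(x)-m(x,K'-1)\le v(x)$. ∎

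## VI. An example where the greedy controller fails

Theorem 2 concerns large states and the decrease of $v$. Under polynomial stabilizability, which [1] and [3] allow, convergence itself can fail near the origin. Consider
$$x^+=x+u\begin{pmatrix}x_1^2-x_1x_2^2\\ x_2\end{pmatrix},\qquad |u|\le1.\tag{20}$$

**Theorem 9.** *The origin of (20) is locally $\ell_p$-stabilizable exactly when $p>1$. For every admissible cost there is $c>0$ such that, for all sufficiently small $s>0$, the state $x^s:=(s,s)$ has the following properties.*

1. *It belongs to $\mathcal D$, and $v(x^s)\le\overline\alpha\,s^p\big(4+\log_2(1/s)\big)$.*
2. *Every trajectory from $x^s$ that reaches $\{x_1\le s/2\}$ visits a state where $v\ge cs^{p-1}$.*

*Consequently, if $W/C\le\widehat W\le CW$ on $\mathbb R^2$ for some $C\ge1$, then for all sufficiently small $s$, every trajectory from $x^s$ that is greedy for $\widehat W$ satisfies $x_1>s/2$ forever.*

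*Proof.* **Stabilizability.** From a state of norm $s\le1/4$, the input $-1$ gives $x_2=0$ and $|x_1|\le2s$. Thereafter $u=-\operatorname{sign}x_1$ gives $|x_1^+|=|x_1|(1-|x_1|)$. The norm at time $k\ge1$ is thus at most
$$\frac{2s}{1+2s(k-1)}\le\frac{3s}{1+ks}.$$
For $p>1$, we may take $M=3$ and $\lambda(s,k)=s/(1+ks)$. Conversely, along a trajectory from $(s,0)$ with norm at most $1/2$, the quantity $1/x_1$ is positive and grows by at most $2$ per step. This excludes $p\le1$.

**A fast route.** From $x^s$, apply $u=1$ while $x_2^2<1+x_1$. During this phase, $x_2$ doubles at each step and $0<x_1^+\le x_1(1+x_1)$. Hence $x_1\le2s$ up to time $1/(4s)$, and for small $s$ the phase ends within $\lceil\log_2(2/s)\rceil$ steps.

The input $1/(x_2^2-x_1)\in(0,1]$ now gives $x_1=0$, and the input $-1$ then reaches the origin. Since $u=0$ fixes every state, $m(x^s,k)\le\overline\alpha s^p$ for all $k$. This proves 1).

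**A monotone quantity.** Let $\mathcal B:=(0,\frac1{12}]\times[0,\frac12]$ and $\chi(t):=e^{-t^2/2}$. For $x_1>0$ and $x_2\ge0$, define
$$\Phi(x):=\frac{\chi(x_2)}{x_1}+\int_1^{x_2}\frac{\chi(t)}t\,dt,$$
with $\Phi=-\infty$ when $x_2=0$. We claim that $\Phi(x^+)\le\Phi(x)$ for all $x\in\mathcal B$ and $u\in U$. We may assume $x_2^+>0$.

Put $\tau:=u(x_1-x_2^2)$. Then $x_1^+=(1+\tau)x_1$, $|\tau|\le1/4$, and $\tau^2\le u^2(x_1^2+x_2^2/2)$. Using $\ln(1+\tau)\ge\tau-\tau^2$, we obtain
$$\frac{\chi(x_2^+)/x_1^+}{\chi(x_2)/x_1}\le e^{-ux_2^2-u^2x_2^2/2-\tau+\tau^2}\le e^{-ux_1+u^2x_1^2}\le1-ux_1+3u^2x_1^2.$$
Since $\chi$ decreases on $\mathbb R_+$, we also have
$$\int_{x_2}^{x_2^+}\frac{\chi(t)}t\,dt\le\chi(x_2)\ln(1+u)\le\chi(x_2)\Big(u-\frac{u^2}4\Big).$$
Therefore $\Phi(x^+)-\Phi(x)\le\chi(x_2)u^2(3x_1-\frac14)\le0$.

**The barrier.** Let $\hat x$ be the first state with $x_1\le s/2$ on a trajectory from $x^s$. If the trajectory has left $\mathcal B$ by then, its first state outside $\mathcal B$ has norm greater than $1/12$. At that state, $v\ge\underline\alpha\,12^{-p}$.

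Otherwise, $\hat x\in\mathcal B$ and $3s/8\le\hat x_1\le s/2$. Since $\chi(\hat x_2)\ge7/8$ and $\chi\le1$,
$$\frac7{4s}+\ln\hat x_2\le\Phi(\hat x)\le\Phi(x^s)\le\frac1s.$$
Hence $\hat x_2\le e^{-3/(4s)}$. Along *every* trajectory from $\hat x$, and for $k\le1/(4s)$, it follows that
$$0\le x_2\le2^k\hat x_2\le e^{-1/(2s)}\le s.$$
By induction, $x_1$ changes by at most $s^2$ per step and remains in $[s/8,3s/4]$ during this time. Thus $v(\hat x)\ge\underline\alpha(s/8)^p/(4s)$. Since $p>1$, both cases give 2).

Finally, $\widehat W$ cannot increase along a greedy trajectory, because $u=0$ fixes the state. Such a trajectory satisfies $W\le C^2W(x^s)=O(s^p\log(1/s))$. For small $s$, this is less than $1-e^{-cs^{p-1}}$. By 2), the trajectory never reaches $\{x_1\le s/2\}$. ∎

## VII. Conclusion

Within the cost class of [1], [3], the set-based value function of a saturated integrator chain can be a global CLF exactly up to order two. From order three on, no choice of cost, bounded lookahead, small relative perturbation, or correction $v+\theta\delta$ restores the decrease property. No relaxation of the known sufficient conditions for that property can therefore cover the triple integrator. Under polynomial stabilizability, the greedy controller itself can fail for every admissible cost.

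Our lower bounds use both inequalities in (2) and make no claim about costs outside that class. Theorem 2 also does not decide whether the greedy controller for three or more integrators converges despite the increase of $v$.
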